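\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Hsp}{H_0^{\mathrm{sp}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Near-Optimal Designs for Randomization Tests under Linear Interference: The Sharp Constants $2/\pi$ and $4/27$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power of a randomization test depends on the assignments from which the experimenter draws and, under interference, on the units whose outcomes can be imputed.
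Earlier work evaluated the power for equidistant assignments and used the formula as a score.
We study the underlying optimization problem, in which all designs and all finite-sample valid tests compete.
Suppose that effects are linear in the assignment, that base outcomes are normal with known covariance and a regression mean that includes the weighted degree, and that no single treatment has a large influence.
For a sharp null hypothesis, any fixed level and any fixed $\epsilon>0$, we compute in polynomial time a design whose randomization test has, at $\sqrt{\pi/2}$ times the effect, the best possible power minus $\epsilon$.
This efficiency $2/\pi$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
For the non-sharp hypothesis of no spillover on untreated units, with i.i.d.\ errors and a fixed number of covariates, a single biclique has efficiency $4/27$ against all designs and tests, even those allowed to treat the hypothesis as sharp.
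Conditional randomization tests cannot guarantee more against this benchmark, and efficiency $8/(27\pi)$ is attainable in polynomial time.
The running times are polynomial in the number of units but exponential in the inverse level and accuracy.
\end{abstract}

\section{Introduction}

A randomization test keeps its level in finite samples whatever the outcomes are.
Its power has no such guarantee.
The power depends on which assignments the design can produce and on how they lie relative to one another.
When one unit's treatment affects other units, there is a second difficulty.
A hypothesis of no spillover does not determine all the missing outcomes, so the test is usually confined to focal units and assignments for which it does \citep{Aronow,Athey,Basse}.
\citet{Puelz} identified such pairs with the bicliques of a bipartite graph.
Valid tests that avoid conditioning also exist \citep{Zhong}.

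\citet{Krieger} and \citet{YS} computed the power when the correlations between assignments have a common magnitude, and the latter used the formula to rank bicliques.
\citet{Kim} studied which distributions on permutations attain optimal asymptotic power.
These results leave two questions open.
How close can one come to the largest power available from any design and any valid test?
How much of that power can a biclique supply?

Optimality guarantees for designs mostly concern estimation.
\citet{Bhat} obtained a $2/\pi$ approximation to the best precision of a regression estimator from the relaxation of \citet{Nesterov}.
Under interference, \citet{Thiyageswaran} and \citet{BHM} round convex relaxations of worst-case error criteria, and \citet{Kandiros} study minimax estimation over all designs.
Such guarantees do not transfer to exact tests.
For example, with spherical errors the variance criterion of \citet{BHM} is optimized by two equally likely assignments.
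Every exact test of level $\alpha$ then has power at most $2\alpha$.

In this paper, we optimize the power itself.
We say that a procedure has \emph{efficiency} $\kappa$ if its power at effect $\tau/\sqrt\kappa$ is at least the benchmark power at effect $\tau$, up to a prescribed error $\epsilon$.
The benchmark is the best design and exact test for the sharp null hypothesis.
It also bounds every exact test of no spillover, conditional or not.
We assume linear exposures with arbitrary weights, normal base outcomes with known covariance, adjustment for the weighted degree, and small influence of each single treatment.
The level and $\epsilon$ are arbitrary but fixed.
Our results are the following.
\begin{enumerate}
\item For the sharp null hypothesis, efficiency $2/\pi$ is attainable in polynomial time (Theorem~\ref{thm:sharp}), and no larger constant is unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}). The algorithm also covers covariate-based design without interference.
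\item For the hypothesis of no spillover, with i.i.d.\ errors and a fixed number of covariates, some design consisting of one biclique has efficiency $4/27$, and one with efficiency $8/(27\pi)$ can be computed in polynomial time (Theorem~\ref{thm:biclique}). No choice of design and conditional randomization test guarantees more than $4/27$ (Theorem~\ref{thm:427}).
\item For the nonlinear exposure ``at least one treated neighbor'', used in the spatial example of \citet{YS}, one biclique has efficiency arbitrarily close to $1/4$, provided the errors are i.i.d.\ and the standardized effect times the maximum degree is small (Theorem~\ref{thm:spatial}). This is an existence result.
\end{enumerate}
The guarantees in the first two items also hold for whole power curves over any fixed local range of effects, so the tests need not know the effect size.

The main step is a matrix version of Nesterov's bound.
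We compute a bounded family of assignment sets such that $2/\pi$ times the Gram matrix of any assignment set of the same size is nearly dominated by the Gram matrix of a member.
Reducing global correlation and then rounding with shifted thresholds is a strategy due to \citet{BRS11} and \citet{RT}; see also \citet{Bhangale} for simultaneous objectives.
We reduce correlation by an energy-increment argument in the style of \citet{FK}.
Our rounding shrinks means and Gaussian components by the same factor, which preserves the constant $2/\pi$.

Section~\ref{sec:review} reviews the tests and the known power formula.
Section~\ref{sec:design} constructs the designs.
Section~\ref{sec:sharpness} treats the sharpness of the constants and the spatial example, and Section~\ref{sec:conclusion} concludes.
All proofs are in the appendix.

\section{Randomization tests and their power: a review}\label{sec:review}

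\subsection{Notation and null hypotheses}

There are $N$ units.
An assignment is a vector $z\in\{0,1\}^N$, and $Y(z)\in\R^N$ is the vector of potential outcomes.
The experimenter draws $Z^{\obs}$ from a design $P$ and observes $Y^{\obs}=Y(Z^{\obs})$.
We consider the hypotheses
\begin{align*}
H_0&:\ Y(z)=Y(z')\ \text{ for all } z,z',\\
\Hsp&:\ Y_i(z)=Y_i(z')\ \text{ whenever } z_i=z_i'=0 .
\end{align*}
The first is sharp.
The second says that there is no spillover on untreated units, and it is the contrast hypothesis of the spatial example in \citet{YS}.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $c_\alpha=\Phi^{-1}(1-\alpha)$.
The symbol $\circ$ denotes the entrywise product, $\succeq$ the semidefinite order, and $e_j$ a coordinate vector.

\subsection{Exact tests and biclique tests}

\begin{defi}[Exact test]
A test $\psi(z,y)\in[0,1]$ is exact at level $\alpha$ for a hypothesis if $\sum_zP(z)\psi(z,Y(z))\le\alpha$ for all fixed potential outcomes that satisfy it.
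\end{defi}

\begin{defi}[List and biclique]
A list $\Zcal=(z^{(1)},\dots,z^{(m)})$ is the design that draws an index $k$ uniformly and applies $z^{(k)}$. Repetitions are allowed.
A biclique is a pair $(U,\Zcal)$ in which every assignment leaves every unit of the focal set $U$ untreated.
\end{defi}

Under $\Hsp$, the subvector $Y_U(z)$ is constant on a biclique.
A \emph{conditional randomization test} of $\Hsp$ draws a biclique $C=(U,\Zcal)$ containing $Z^{\obs}$ from a mechanism $P(C\mid Z^{\obs})$.
It then applies a test that depends on the outcomes only through $Y_U^{\obs}$ and is exact given $C$ \citep{Basse,Puelz}.
If the design itself is one biclique, no decomposition is needed.

\subsection{Power for equidistant assignments}

Suppose that the effect is a constant $\tau$, the base outcomes are i.i.d.\ normal with variance $\sigma^2$, each of $m$ assignments treats a proportion $p$, and any two have correlation $\rho\ge0$.
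\citet{YS} showed that the randomization test with the difference in means has average power
\begin{equation}\label{eq:YS}
\int F_{\mathrm{bin}}\bigl(\lfloor m\alpha\rfloor-1;\,m-1,\,\Phi(u-\Theta)\bigr)\phi(u)\,du,
\qquad \Theta=\frac{\tau}{\sigma}\sqrt{Np(1-p)(1-\rho)},
\end{equation}
where $F_{\mathrm{bin}}$ is the binomial distribution function.
This is the probability that a $N(\Theta,1)$ variable ranks among the top $\lfloor m\alpha\rfloor$ when pooled with $m-1$ independent $N(0,1)$ variables.
The relevant order statistic of the latter converges to $c_\alpha$.
Hence \eqref{eq:YS} tends to $\Phi(\Theta-c_\alpha)$ as $m\to\infty$, uniformly in $\Theta$.

\section{Designing experiments for power}\label{sec:design}

\subsection{Power analysis for arbitrary designs}

\subsubsection{Model and benchmark}

We evaluate power under the model
\begin{equation}\label{eq:model}
Y(z)=Y_0+\tau f(z)+d(z),\qquad Y_0\sim N(Xb,K),
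\end{equation}
with $Y_0$ independent of the assignment.
The exposure $f(z)\in\R^N$, the covariate matrix $X\in\R^{N\times q}$ of rank $q\ge0$, and $K\succ0$ are known.
The coefficient $b$ is unknown.
When we test $H_0$, we take $d=0$.
When we test $\Hsp$, the direct effect $d$ is any fixed function with $d_i(z)=0$ if $z_i=0$.
The power of a design and a test is
\[
\beta(\tau;P,\psi)=\inf_b\E\,\psi(Z^{\obs},Y^{\obs}).
\]
The model concerns power only. Exactness never depends on it.

A \emph{competitor} is a pair $(P,\psi)$ that is exact at level $\alpha$ for $H_0$, with power evaluated at $d=0$.
The benchmark $\beta^*(\tau)$ is the supremum of $\beta(\tau;P,\psi)$ over all competitors.
If $\psi$ is exact for $\Hsp$, then $(z,y)\mapsto\psi(z,y+d(z))$ is exact for $H_0$, because the outcomes $y+d(z)$ satisfy $\Hsp$.
Thus every exact test of $\Hsp$, under any design and any $d$, has the power curve of some competitor.

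Let the rows of $Q$ be an orthonormal basis of the orthogonal complement of the columns of $K^{-1/2}X$.
When $d=0$ and $Z^{\obs}=z$,
\[
W=QK^{-1/2}Y^{\obs}\sim N(\tau x(z),I),\qquad x(z)=QK^{-1/2}f(z).
\]
A list has \emph{signals} $x_k=x(z^{(k)})$ and \emph{Gram matrix} $G=(x_k^\T x_l)_{k,l}$.
A \emph{list test} consists of functions $\psi_k(w)\in[0,1]$ with
\begin{equation}\label{eq:list}
\sum_{k=1}^m\psi_k(w)\le\alpha m\quad\text{for every }w .
\end{equation}
It rejects with probability $\psi_k(W)$ when $k$ is drawn, and it is exact for $H_0$.
Averaging over repeated assignments makes it a function of $(Z^{\obs},W)$.
For a biclique, we define $W$, the signals and the Gram matrix in the same way from the units in $U$ alone.
Its list tests are exact for $\Hsp$, and their power does not depend on $d$.

For a given $\tau>0$, the power is maximized pointwise in $w$ by spending the budget \eqref{eq:list} on the largest likelihoods.
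The best list test is therefore the ordinary randomization test, randomized at the boundary, with the statistic
\begin{equation}\label{eq:stat}
x_k^\T W-\tfrac{\tau}{2}\|x_k\|^2 .
\end{equation}
In the setting of \eqref{eq:YS}, this is equivalent to the difference in means, and $\Theta^2=\tau^2\|x_k-x_l\|^2/2$.

\subsubsection{Reduction to Gram matrices}

Two reductions replace the scalar $\Theta$ by the matrix $G$.
The first uses sampling, as in \citet{Dwass}, to show that the number of assignments need not grow with $N$.

\begin{prop}\label{prop:sample}
Let $\epsilon\in(0,1)$, and let $\mathcal I$ be a compact interval, possibly a point, whose length satisfies $|\mathcal I|\max_z\|x(z)\|\le T$.
Let $m\ge36(1+4T/\epsilon)^2/(\alpha\epsilon^2)$.
For every competitor $(P,\psi)$, some list of length $m$ has a list test with power at least $\beta(\tau;P,\psi)-\epsilon$ for all $\tau\in\mathcal I$.
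\end{prop}

The second is an approximate form of the classical comparison of linear normal experiments \citep{HT}.
What matters here is that the comparison preserves exactness.

\begin{prop}\label{prop:compare}
Let two lists or bicliques of length $m$ have Gram matrices with $G'\succeq\kappa G-\eta I$, where $\kappa>0$ and $\eta\ge0$.
For every list test on the first, there is one on the second whose power at $\tau/\sqrt\kappa$ differs from the power of the first at $\tau$ by at most $\frac12|\tau|\sqrt{\eta/\kappa}$, for all $\tau$.
\end{prop}

\subsection{Design algorithm for the sharp null hypothesis}

We now impose two assumptions, which are discussed in Section~\ref{sec:assumptions}.

\begin{ass}\label{ass:linear}
The exposure is $f(z)=Az$ for a real $N\times N$ matrix $A$, and $A\one$ lies in the column space of $X$.
\end{ass}

Put $\Gamma=QK^{-1/2}A$ and $D=\max_{s\in\{\pm1\}^N}\|\Gamma s\|$.
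Since $\Gamma\one=0$, we have $x(z)=\Gamma(2z-\one)/2$, and so $\|x(z)\|\le D/2$.
Thus $1/D$ is the scale of local alternatives.

\begin{ass}\label{ass:small}
We have $D>0$ and $\delta:=\max_j\|K^{-1/2}Ae_j\|/D\le\delta_0$.
\end{ass}

\begin{thm}[Efficiency $2/\pi$]\label{thm:sharp}
Fix $\alpha,\epsilon\in(0,1)$ and $T\ge1$, and put $\kappa=2/\pi$.
There is $\delta_0=\delta_0(\alpha,\epsilon,T)>0$ such that the following hold under Assumptions~\ref{ass:linear} and~\ref{ass:small}.
\begin{description}
\item[(a)] In expected polynomial time, one can compute a family of lists whose number and length are bounded in terms of $(\alpha,\epsilon,T)$, with the following property. For every competitor $(P,\psi)$, some member has a list test whose power at $\tau/\sqrt\kappa$ is at least $\beta(\tau;P,\psi)-\epsilon$ for all $|\tau|\le T/D$.
\item[(b)] Given any $\tau>0$, one can compute a single list in expected polynomial time such that, with probability at least $0.99$, its best randomization test has power at least $\beta^*(\tau)-\epsilon$ at the effect $\tau/\sqrt\kappa$.
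\end{description}
\end{thm}

We describe the algorithm next.
Put $\Omega=\Gamma^\T\Gamma$.
Let $\lambda$ minimize $\sum_j\lambda_j$ subject to $\diag(\lambda)\succeq\Omega$, and let $V$ be the minimum.
By duality, $V$ is the maximum of $\tr(\Omega\Sigma)$ over correlation matrices $\Sigma$.
The theorem of \citet{Nesterov} states that
\begin{equation}\label{eq:nesterov}
D^2\le V\le\tfrac\pi2D^2 .
\end{equation}

Encode a list as $s\in\{\pm1\}^{Nm}$, with $s_u=2z_j^{(k)}-1$ for $u=(j,k)$.
Define a diagonal matrix $J$ and a linear map $\Gcal$ into $m\times m$ matrices by
\[
J_{(j,k),(j,k)}=\sqrt{\frac{\lambda_j}{mV}},\qquad
\Gcal(M)_{kl}=\frac1{mV}\sum_{i,j}\Omega_{ij}M_{(i,k),(j,l)} .
\]
The Gram matrix of the list is $(mV/4)\,\Gcal(ss^\T)$.
We relax $(s,ss^\T)$ to the compact convex set
\[
\mathcal M=\{(\mu,M):\ M\succeq\mu\mu^\T,\ M_{uu}=1\text{ for all }u\}.
\]

A point of $\mathcal M$ is rounded as follows, given $\theta\in(0,1)$.
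Put $a_u=\sqrt{1-\theta}\,\mu_u$ and $\sigma_u=\sqrt{1-a_u^2}$.
Choose $t_u\in\R$ and $h_u>0$ with
\begin{equation}\label{eq:threshold}
\bigl(2\Phi(t_u)-1,\ 2\phi(t_u)\bigr)=h_u\,(a_u,\sigma_u).
\end{equation}
Draw $\zeta\sim N(0,M-\mu\mu^\T)$ and an independent $g\sim N(0,I)$, and put $\zeta'=\sqrt{1-\theta}\,\zeta+\sqrt\theta\,g$.
Using independent coins for different $u$, set
\begin{equation}\label{eq:round}
s'_u=\begin{cases}
\sign(\zeta'_u/\sigma_u+t_u)&\text{with probability }\sqrt{2/\pi}\,/h_u,\\
\text{a fair random sign}&\text{otherwise.}
\end{cases}
\end{equation}
Lemma~\ref{lem:round} shows that this is well defined and retains nearly $2/\pi$ of $\Gcal(M)$ in expectation.

An expectation is not enough, since it could arise from lists that each separate only a few pairs of assignments.
The rounded Gram matrix concentrates when $J(M-\mu\mu^\T)J$ has no large eigenvalue.
Whenever it has one, Algorithm~\ref{alg:design} guesses the coordinate of the unknown list along the corresponding eigenvector and solves the relaxation again.

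\begin{algorithm}[H]
\caption{Design algorithm}\label{alg:design}
\begin{algorithmic}[1]
\Require $\Omega$, length $m$, accuracy $\eta\in(0,1)$
\Ensure family $\mathcal L$ of lists
\State $\theta\gets\eta/(2m)$, \ $\gamma\gets\theta^3/(64m^2)$, \ $\mathcal L\gets\emptyset$
\State For each symmetric $m\times m$ matrix $H$ with entries in $(\theta/m)\mathbb Z\cap[-2,2]$, put the set $\{(\mu,M)\in\mathcal M:\Gcal(M)\succeq H-\theta I\}$ in a queue
\While{the queue contains a nonempty set}
\State Remove such a set $\mathcal F$, and find $(\mu,M)\in\mathcal F$ minimizing $\|J\mu\|^2+\|JMJ\|_F^2$
\If{$J(M-\mu\mu^\T)J\preceq\gamma I$}
\State Repeat \eqref{eq:round} with fresh draws until $\Gcal(s's'^\T)\succeq\frac2\pi\Gcal(M)-2\theta I$, and add $s'$ to $\mathcal L$
\Else
\State Let $v$ be a top unit eigenvector of $J(M-\mu\mu^\T)J$
\State For each $y\in\sqrt\gamma\,\mathbb Z\cap[-2,2]$, put in the queue the set
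\Statex \hspace{5em}$\{(\mu',M')\in\mathcal F:\ v^\T JM'Jv-2y\,v^\T J\mu'+y^2\le\gamma/2\}$
\EndIf
\EndWhile
\State \Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:design}
Under Assumptions~\ref{ass:linear} and~\ref{ass:small} with $\delta_0=\eta^2/(256m^4)$, Algorithm~\ref{alg:design} solves at most $\exp\{(m/\eta)^{O(1)}+O(1)\}$ convex programs and runs in expected polynomial time for fixed $m$ and $\eta$.
For every list of length $m$ with Gram matrix $G$, some member of $\mathcal L$ has Gram matrix
\[
G'\succeq\frac2\pi G-\eta VI .
\]
\end{prop}

\subsection{Biclique construction algorithm}

For $\Hsp$, each unit must take one of two roles.
A focal unit contributes its outcome, and a nonfocal unit contributes variation in its treatment.
Suppose that focal units are chosen at random, as in \citet{Aronow} and \citet{Athey}, with probability $t$.
One keeps a fraction $t$ of the outcomes and, on average, a fraction $1-t$ of each exposure.
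This suggests the efficiency $t(1-t)^2$, whose maximum is $4/27$ at $t=1/3$.
Algorithm~\ref{alg:biclique} attains this for the entire Gram matrix.
It protects the few units with unusually informative outcomes or high leverage by always making them focal.
Here $K=\sigma^2I$, and $\Pi$ is the orthogonal projection onto the column space of $X$.

\begin{algorithm}[H]
\caption{Biclique construction algorithm}\label{alg:biclique}
\begin{algorithmic}[1]
\Require list $(z^{(1)},\dots,z^{(m)})$ with Gram matrix $G$, accuracy $\eta\in(0,1/3]$
\Ensure biclique $(U,\Zcal')$
\State $R\gets(I-\Pi)A/(\sigma\sqrt V)$, \ $\ell\gets\eta/\{4(m+q)\}$
\State Let the columns of $C$ be $\frac23Rz^{(1)},\dots,\frac23Rz^{(m)}$ and an orthonormal basis of the column space of $X$
\State $U_0\gets\{i:\max_k|C_{ik}|>\ell\}$
\Repeat
\State Let $U$ contain $U_0$ and, independently, each other unit with probability $1/3$
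\State Obtain $\Zcal'$ from the list by setting the treatments in $U$ to zero
\Until{the Gram matrix of $(U,\Zcal')$ satisfies $G'\succeq\frac4{27}G-\eta VI$}
\State \Return $(U,\Zcal')$
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:biclique}
Suppose that $K=\sigma^2I$ and $A_{ii}=0$ for all $i$.
There is $\delta_0=\delta_0(m,q,\eta)>0$ such that, under Assumptions~\ref{ass:linear} and~\ref{ass:small}, each round of Algorithm~\ref{alg:biclique} succeeds with probability at least $3/4$.
\end{prop}

\begin{thm}[One biclique suffices]\label{thm:biclique}
Fix $\alpha,\epsilon\in(0,1)$, $T\ge1$ and $q$.
Suppose that $K=\sigma^2I$ and $A_{ii}=0$ for all $i$.
There is $\delta_0=\delta_0(\alpha,\epsilon,T,q)>0$ such that the following hold under Assumptions~\ref{ass:linear} and~\ref{ass:small}.
\begin{description}
\item[(a)] For every competitor $(P,\psi)$, some biclique of length bounded in terms of $(\alpha,\epsilon,T)$ has a list test whose power at $\tau\sqrt{27/4}$ is at least $\beta(\tau;P,\psi)-\epsilon$ for all $|\tau|\le T/D$.
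\item[(b)] Both parts of Theorem~\ref{thm:sharp} hold with bicliques in place of lists and with $\kappa=8/(27\pi)$.
\end{description}
All these tests are exact for $\Hsp$.
\end{thm}

\subsection{Scope of the assumptions}\label{sec:assumptions}

The condition on $A\one$ in Assumption~\ref{ass:linear} lets the mean base outcome depend on the weighted degree.
It is automatic if $X$ contains an intercept and the rows of $A$ have equal sums.
This includes the fraction of treated neighbors, and also the case $A=I$ of no interference.
In Theorem~\ref{thm:sharp}, covariates may enter through $X$, with no bound on their number, or through a kernel in $K$.

Assumption~\ref{ass:small} does not require sparsity.
Averaging over random signs gives $D^2\ge\|\Gamma\|_F^2$.
Hence, if $K=\sigma^2I$, we have $\delta\le(N-q)^{-1/2}$ for $A=I$.
For the fraction of treated neighbors on a $\Delta$-regular graph with $X=\one$, we have $\delta\le(N-\Delta)^{-1/2}$.
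Some such condition is needed for Theorem~\ref{thm:biclique}.
On the complete graph, all untreated units have the same exposure and the intercept absorbs it, so every biclique has zero signals.

\section{Sharpness of the constants and the spatial example}\label{sec:sharpness}

\subsection{The constant $2/\pi$}

\begin{thm}\label{thm:hard}
For every $\alpha\in(0,1)$ and $\kappa>2/\pi$, there is $\epsilon>0$ such that the following holds for every $\delta_0>0$.
Suppose that a randomized polynomial-time algorithm, given $\tau>0$ and an instance satisfying Assumptions~\ref{ass:linear} and~\ref{ass:small}, returns with probability at least $2/3$ a design that has an exact test of power at least $\beta^*(\tau)-\epsilon$ at $\tau/\sqrt\kappa$.
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
The design may be returned as a list or as a polynomial-time sampler, and the instances may be restricted to $K=I$, $q=0$ and $A_{ii}=0$.
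\end{thm}

\subsection{The constant $4/27$}

Consider $k$ groups of size $n$, where $k$ is a power of two and $N=kn$.
Let $(Az)_i$ be the treated fraction among the other members of the group of $i$, and take $X=\one$ and $K=I$.
Assumption~\ref{ass:linear} holds, and $\delta\to0$ as $k,n\to\infty$.

\begin{thm}\label{thm:427}
In this example, fix $\Theta>0$ and $\kappa>0$, and put $\tau=2\Theta/\sqrt N$.
Then $\beta^*(\tau)\ge\Phi(\Theta-c_\alpha)-o(1)$ as $k\to\infty$.
Under any design, any conditional randomization test of $\Hsp$ has power at most
\[
\Phi\Bigl(\frac n{n-1}\sqrt{\frac4{27\kappa}}\;\Theta-c_\alpha\Bigr)
\]
at $\tau/\sqrt\kappa$.
Hence $4/27$ in Theorem~\ref{thm:biclique}(a) cannot be increased, even with arbitrary conditioning mechanisms.
\end{thm}

The same example shows that the choice of design can matter by an unbounded factor.
Under any Bernoulli design with a common treatment probability, $\tau^2\E\|x(Z^{\obs})\|^2\le\Theta^2/(n-1)$.
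By Lemma~\ref{lem:radius} and the first step in the proof of Proposition~\ref{prop:sample}, every exact test then has power at most $\alpha+o(1)$ as $n\to\infty$, however large the fixed $\Theta$ is.

\subsection{Spatial interference}

Let the units be the vertices of a simple graph with maximum degree $\Delta$.
Put $f_i(z)=1$ if $i$ has a treated neighbor, and $f_i(z)=0$ otherwise.
Joining units within a given distance gives the spatial example of \citet{YS}.
This exposure is not linear, so we compare pairwise distances instead of Gram matrices.
Lemma~\ref{lem:monotone} shows that the best power of any list is nondecreasing in its pairwise distances, which extends the monotonicity of \eqref{eq:YS} in $\Theta$.

\begin{thm}\label{thm:spatial}
Take this exposure with $X=\one$ and $K=\sigma^2I$.
For $\alpha,\epsilon\in(0,1)$, there are $m$ and $\delta_0>0$, depending only on $(\alpha,\epsilon)$, with the following property.
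If $0<\tau(\Delta+1)/\sigma\le\delta_0$, then some biclique of length $m$ has a randomization test with power at least $\beta^*(\tau)-\epsilon$ at the effect $(2+\epsilon)\tau$.
\end{thm}

For effects of order $\sigma/\sqrt N$, the condition allows any degree $\Delta=o(\sqrt N)$.

\section{Conclusion}\label{sec:conclusion}

We studied the power of randomization tests as a criterion to be optimized over all designs and all exact tests.
In the linear normal model under Assumptions~\ref{ass:linear} and~\ref{ass:small}, requiring polynomial time costs a worst-case factor of exactly $2/\pi$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
With i.i.d.\ errors and a fixed number of covariates, requiring a conditional test of no spillover costs a worst-case factor of exactly $4/27$ relative to the sharp-null benchmark.
In both cases a bounded number of assignments is enough.

Several limitations remain.
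Our bounds on the running time and on $1/\delta_0$ are very large at usual levels, so the results identify what is attainable rather than a ready implementation, and we have not run simulations.
Theorem~\ref{thm:427} concerns the sharp-null benchmark.
Against the best exact test of $\Hsp$, the worst-case efficiency of bicliques is at least $4/27$ and may be larger.
The best polynomial-time constant for bicliques against the benchmark lies between $8/(27\pi)$ and $4/27$, and we have not determined it.
Correlated errors under $\Hsp$, and algorithms for nonlinear exposures, are also left open.

\appendix
\section{Proofs}

We repeatedly use the fact that the total variation distance between $N(a,I)$ and $N(a',I)$ is at most $\|a-a'\|/2$.

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
We first remove $b$.
Complete $Q$ to an orthogonal matrix by rows $Q_\perp$, put $W_\perp=Q_\perp K^{-1/2}Y^{\obs}$, and regard $\psi$ as a function of $(z,W,W_\perp)$.
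Give $b$ the normal prior for which $Q_\perp K^{-1/2}Xb\sim N(0,(L^2-1)I)$.
Given $z$, the vector $W_\perp$ is then independent of $W$.
It is normal with covariance $L^2I$ and a mean that is bounded uniformly in $z$, $L$ and $\tau\in\mathcal I$.
Define $\psi^\circ(z,w)=\E\psi(z,w,Lg)$ with $g\sim N(0,I)$.
Then $\sum_zP(z)\psi^\circ(z,w)\le\alpha$ for all $w$.
For large $L$, the power $\beta^\circ$ of $\psi^\circ$ is at least $\beta(\tau;P,\psi)-\epsilon/4$ on $\mathcal I$.

Draw $z^{(1)},\dots,z^{(m)}$ independently from $P$, and put
\[
S(w)=\sum_l\psi^\circ(z^{(l)},w),\qquad
\psi_k(w)=\psi^\circ(z^{(k)},w)\min\{1,\alpha m/S(w)\}.
\]
This satisfies \eqref{eq:list} for every realization.
Its power at $\tau$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $\beta^\circ(\tau)$, minus a nonnegative loss due to the minimum.
Condition on the drawn index, its assignment and $W$.
The other $m-1$ terms of $S(W)$ are then i.i.d.\ in $[0,1]$ with mean at most $\alpha$.
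So the expected loss is at most
\[
\frac{\E(S(W)-\alpha m)_+}{\alpha m}\le\frac{1+\sqrt{\alpha m}}{\alpha m}\le\frac2{\sqrt{\alpha m}} .
\]
The average has standard deviation at most $1/(2\sqrt m)$.
Hence the positive part of the shortfall from $\beta^\circ(\tau)$ has expectation at most $3/\sqrt{\alpha m}$.

Take a grid of at most $1+4T/\epsilon$ points such that each $\tau\in\mathcal I$ has a grid point $\tau'$ with $|\tau-\tau'|\max_z\|x(z)\|\le\epsilon/4$.
Summing the expectations over the grid shows that some realization has shortfall at most $\epsilon/2$ at every grid point.
Passing from $\tau'$ to $\tau$ changes each of the two power functions by at most $\epsilon/8$.
The total loss is at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Let $B$ and $B'$ have the two sets of signals as columns.
By hypothesis, $\kappa\|Bw\|^2\le\|B'w\|^2+\eta\|w\|^2$ for all $w$.
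So $(B'w,\sqrt\eta\,w)\mapsto\sqrt\kappa\,Bw$ is a well-defined linear contraction.
Extend it by zero on the orthogonal complement of its domain, and write it as $(L,L')$.
Then $\|L\|\le1$ and $\|Lx_k'-\sqrt\kappa\,x_k\|\le\sqrt\eta$.
With $g\sim N(0,I)$, put
\[
\psi'_k(w')=\E\,\psi_k\bigl(Lw'+(I-LL^\T)^{1/2}g\bigr).
\]
The argument of $\psi_k$ does not depend on $k$, so \eqref{eq:list} is preserved.
When $k$ is drawn and the effect is $\tau/\sqrt\kappa$, this argument has law $N(\tau Lx_k'/\sqrt\kappa,I)$.
Its mean is within $|\tau|\sqrt{\eta/\kappa}$ of $\tau x_k$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
\emph{Weights.}
Let $\Sigma$ be an optimal correlation matrix.
Both programs defining $V$ are strictly feasible, and complementary slackness gives $\diag(\lambda)\Sigma=\Omega\Sigma$.
Since $\Sigma e_j\in[-1,1]^N$,
\[
\lambda_j=(\Gamma e_j)^\T\Gamma\Sigma e_j\le\delta D^2\le\delta V .
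\]
Therefore
\begin{equation}\label{eq:weights}
\tr J^2=1,\qquad \max_uJ_{uu}^2\le\delta .
\end{equation}
The identity $w^\T\Gcal(M)w=\tr\{(\Omega\otimes ww^\T)M\}/(mV)$ shows that $\Gcal$ preserves the semidefinite order.
On $\mathcal M$ we have $\tr\Gcal(M)\le\tr(J^2M)=1$, and hence
\begin{equation}\label{eq:Gbound}
0\preceq\Gcal(M)\preceq I .
\end{equation}

\emph{Termination.}
The objective is the squared Euclidean norm of $(J\mu,JMJ)$, and it lies in $[0,2]$.
Suppose that $\mathcal F$ branches at $(\mu,M)$, and that $(\mu',M')$ is the minimizer in a nonempty child.
The new constraint gives $v^\T J(M'-\mu'\mu'^\T)Jv\le\gamma/2$, whereas the same quantity for $(\mu,M)$ exceeds $\gamma$.
As $|v^\T J\mu|,|v^\T J\mu'|\le1$,
\[
\gamma/2\le\|J(M-M')J\|_F+2\|J(\mu-\mu')\|
\le\sqrt5\,\bigl\{\|J(M-M')J\|_F^2+\|J(\mu-\mu')\|^2\bigr\}^{1/2}.
\]
If $a$ has minimum norm in a convex set containing $a'$, then $\|a'\|^2\ge\|a\|^2+\|a'-a\|^2$.
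So the objective increases by at least $\gamma^2/20$ at each branching, and the depth is at most $40/\gamma^2$.
There are at most $(5m/\theta)^{m^2}$ roots and $5/\sqrt\gamma$ children per node.
By Lemma~\ref{lem:round}, each leaf needs at most two roundings in expectation.

\emph{Coverage.}
Fix a list $s$.
By \eqref{eq:Gbound}, some $H$ in the grid satisfies $\|H-\Gcal(ss^\T)\|\le\theta/2$.
The corresponding root contains $(s,ss^\T)$.
Suppose that a set containing this point branches along $v$.
Since $|v^\T Js|\le1$, some $y$ in the grid has $(v^\T Js-y)^2\le\gamma/4$, so a child also contains the point.
Following such children, we reach a leaf that is rounded.
Its output satisfies
\[
\Gcal(s's'^\T)\succeq\tfrac2\pi(H-\theta I)-2\theta I\succeq\tfrac2\pi\Gcal(ss^\T)-3\theta I .
\]
Multiplying by $mV/4$ gives $G'\succeq\frac2\pi G-\frac38\eta VI$.

\emph{Precision.}
We have described exact arithmetic, but the argument leaves slack.
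The bound on $\lambda_j$ can be imposed as a linear constraint when $\lambda$ is computed approximately.
Along the branch just followed, $(s,ss^\T)$ satisfies the added constraints with margins $\theta/2$ and $\gamma/4$.
Mixing it slightly with $(0,I)$ shows that each set on this branch contains a relative ball of inverse polynomial radius.
The ellipsoid method therefore solves these programs to any prescribed accuracy in polynomial time, and sets on which it finds no feasible point can be discarded.
An error $\iota$ in the objective moves $(J\mu,JMJ)$ by at most $\sqrt\iota$.
Sufficiently small numerical errors thus change the depth bound by a constant factor and are absorbed by the gap between $\frac38\eta V$ and $\eta V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:biclique}]
By \eqref{eq:nesterov}, $\|Rv\|\le\|v\|_\infty$ for all $v$, and the columns of $R$ have norm at most $\delta$.
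Hence, for every $c$,
\begin{equation}\label{eq:op}
\|R^\T c\|^2\le\|R^\T c\|_\infty\|R^\T c\|_1\le\delta\|c\|^2 .
\end{equation}
Since $A_{ii}=0$, we have $R_{ii}=-(\Pi e_i)^\T Ae_i/(\sigma\sqrt V)$.
Thus $\sum_iR_{ii}^2\le\delta^2\tr\Pi=q\delta^2$.
The columns of $C$ have norm at most one, so $|U_0|\le(m+q)/\ell^2$.
Moreover, $C^\T C$ is block diagonal with blocks $4G/(9V)$ and $I_q$.

Let $\xi$ be the indicator vector of $U$, and put $\tilde\xi=\xi-\E\xi$.
The new assignments are $z'^{(k)}=(\one-\xi)\circ z^{(k)}$, and
\[
Rz'^{(k)}=\tfrac23Rz^{(k)}+E_k,\qquad
E_k=-R(\tilde\xi\circ z^{(k)})-\tfrac23R(\one_{U_0}\circ z^{(k)}).
\]
Let $E$ have columns $E_1,\dots,E_m$ followed by $q$ zero columns.
Dropping $E^\T\diag(\xi)E\succeq0$ and using $\E\xi_i\ge1/3$, we obtain
\begin{equation}\label{eq:thin}
(C+E)^\T\diag(\xi)(C+E)\succeq\tfrac13C^\T C+\Xi,
\end{equation}
where $\Xi=C^\T\diag(\tilde\xi)C+C^\T\diag(\xi)E+E^\T\diag(\xi)C$.

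Each entry of the first term of $\Xi$ has $L^2$ norm at most $\ell$, because $\tilde\xi$ vanishes on $U_0$.
For the other terms, let $c$ be a column of $C$ and write $z=z^{(k)}$. Then
\[
(\xi\circ c)^\T R(\tilde\xi\circ z)
=\sum_j\bigl(R^\T(\E\xi\circ c)\bigr)_jz_j\tilde\xi_j
+\sum_{i\ne j}c_iR_{ij}z_j\tilde\xi_i\tilde\xi_j
+\sum_ic_iR_{ii}z_i\tilde\xi_i^2 .
\]
The first sum has second moment at most $\delta$ by \eqref{eq:op}.
The second has second moment at most $2(2/9)^2\sum_{i,j}c_i^2R_{ij}^2\le\delta$, again by \eqref{eq:op}.
The third is at most $\sqrt q\,\delta$ in absolute value.
Also $\|R(\one_{U_0}\circ z)\|\le|U_0|\delta$.
Choose $\delta_0$ so that
\[
2\sqrt{\delta_0}+\{\sqrt q+(m+q)/\ell^2\}\delta_0\le\ell/2 .
\]
Every entry of $\Xi$ then has $L^2$ norm at most $2\ell$, so $\E\|\Xi\|_F^2\le\eta^2/4$.
Hence $\|\Xi\|\le\eta$ with probability at least $3/4$.

On this event, evaluate \eqref{eq:thin} at $(w,b)\in\R^m\times\R^q$.
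The right side is at least $4w^\T Gw/(27V)-\eta\|w\|^2$, since $\eta\le1/3$.
The minimum of the left side over $b$ is $w^\T G'w/V$, because $Rz'$ and $Az'/(\sigma\sqrt V)$ differ by a vector in the column space of $X$.
This is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sharp} and~\ref{thm:biclique}]
\emph{Power curves.}
Apply Proposition~\ref{prop:sample} with $\mathcal I=[-T/D,T/D]$ and error $\epsilon/2$.
This replaces a competitor by a list with Gram matrix $G$, whose length $m$ depends only on $(\alpha,\epsilon,T)$.
Put $\eta=\{\epsilon/(6T)\}^2$.
We obtain a list or a biclique with
\[
G'\succeq\kappa G-2\eta VI
\]
in three ways.
Proposition~\ref{prop:design} gives a member of $\mathcal L$ with $\kappa=2/\pi$.
Proposition~\ref{prop:biclique} gives a biclique with $\kappa=4/27$.
Applying Algorithm~\ref{alg:biclique} to every member of $\mathcal L$ gives a computable family that contains a biclique with $\kappa=8/(27\pi)$.
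In each case, Proposition~\ref{prop:compare} and \eqref{eq:nesterov} bound the further loss on $\mathcal I$ by
\[
\frac T2\sqrt{\frac{\pi\eta}\kappa}\le3T\sqrt\eta=\frac\epsilon2 .
\]

\emph{A given effect.}
Put $m_0=\lceil1/\alpha\rceil$, and require $\delta_0\le1/(2m_0)$.
Let $s$ attain $D$, and put $u=\Gamma s/D$.
Pass from $(\one-s)/2$ to $(\one+s)/2$ by changing one treatment at a time.
The projection $u^\T x(z)$ moves from $-D/2$ to $D/2$ in steps of size at most $\delta D$.
For $l=0,\dots,m_0-1$, select the first assignment at which it is at least $-D/2+lD/m_0$.
The selected projections are at least $D/(2m_0)$ apart.
At the effect $T_0/D$, consider the test that rejects when the drawn assignment gives the mean nearest to $u^\T W$.
It has level $1/m_0\le\alpha$ and power at least $1-2\Phi(-T_0/(4m_0))$.
Choose $T_0=T_0(\alpha,\epsilon)\ge1$ so that this is at least $1-\epsilon/4$.
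Then $\tau_1=\min\{\tau,T_0/D\}$ satisfies $\beta^*(\tau_1)\ge\beta^*(\tau)-\epsilon/4$.

Compute the family above with parameters $(\epsilon/4,T_0)$.
Since it is finite, some member has best power at least $\beta^*(\tau_1)-\epsilon/4$ at $\tau_1/\sqrt\kappa$.
The best power of a member is nondecreasing in a positive effect, by Proposition~\ref{prop:compare} with $G'=G$ and $\eta=0$.
So the same bound holds at $\tau/\sqrt\kappa$.
By simulating the test \eqref{eq:stat} at this effect, estimate the best power of all members to within $\epsilon/4$, with probability at least $0.99$.
The member with the largest estimate has power at least $\beta^*(\tau)-\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\citet{Briet} proved that, for every $\kappa'>2/\pi$, it is NP-hard to approximate the maximum of a positive semidefinite quadratic form over $\{\pm1\}^n$ within the factor $\kappa'$.
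Fix $\kappa'\in(2/\pi,\min\{\kappa,1\})$ and define
\[
3\epsilon=\min_{1\le\Theta\le2}\bigl\{\Phi(\Theta-c_\alpha)-\Phi(\Theta\sqrt{\kappa'/\kappa}-c_\alpha)\bigr\}>0 .
\]
Write a nonzero form as $\|Bs\|^2$, with $B$ computed to sufficient accuracy.
Replacing $B$ by $(B,-B)$ multiplies the maximum by four, so we may assume $B\one=0$.
Let $A$ be block diagonal with $k$ copies of the square matrix $\left(\begin{smallmatrix}0&B\\0&0\end{smallmatrix}\right)$, where $k$ is a power of two.
Take $K=I$ and $q=0$.
Then $A\one=0$, $A_{ii}=0$, $D^2=k\max_s\|Bs\|^2$ and $\delta\le k^{-1/2}$.
Take $\tau$ close to $3/\sqrt V$, so that $\Theta=\tau D/2\in[1,2]$ by \eqref{eq:nesterov}.

Place an optimal sign vector in every block, and multiply the blocks by the entries of a row of a $k\times k$ Hadamard matrix.
The $k$ rows give orthogonal signals of norm $D/2$.
This list has a test with power \eqref{eq:YS}.
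Thus, for a sufficiently large constant $k$, we have $\delta\le\delta_0$ and $\beta^*(\tau)\ge\Phi(\Theta-c_\alpha)-\epsilon$.

A successful output of the supposed algorithm has power at least $\Phi(\Theta-c_\alpha)-2\epsilon$ at $\tau/\sqrt\kappa$.
Apply Lemma~\ref{lem:radius} with center zero and radius $\Theta\sqrt{\kappa'/\kappa}$.
It shows that a draw $Z$ from this design satisfies $\|A(2Z-\one)\|^2>\kappa'D^2$ with probability at least $\epsilon$.
Repeating a constant number of times gives a randomized $\kappa'$-approximation of $D^2$, and hence of the original maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:427}]
Here $\|A\|=1$.
A balanced sign vector that is constant on each group satisfies $As=s$ and $s^\T\one=0$.
Hence $D=\sqrt N$ and $\delta=\{(n-1)N\}^{-1/2}$.
Assign whole groups according to the $k-1$ nonconstant rows of a normalized Hadamard matrix.
The signals are orthogonal with norm $\sqrt N/2$, so the limit of \eqref{eq:YS} gives the first claim.

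Now condition on any biclique, and let $u_c$ be the number of focal units in group $c$.
These units share one exposure, which lies in $[0,(n-u_c)/(n-1)]$.
The squared distance from $(Az)_U$ to the vector of midpoints is therefore at most
\[
\sum_{c=1}^k\frac{u_c(n-u_c)^2}{4(n-1)^2}\le\frac4{27}\cdot\frac N4\Bigl(\frac n{n-1}\Bigr)^2 .
\]
Take $b=0$, and apply Lemma~\ref{lem:radius} to $Y_U^{\obs}$ and the conditional design.
This gives the stated bound given the biclique, and hence unconditionally.
If $\kappa>4/27$ and $n,k$ are large, the bound is below $\beta^*(\tau)$ by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spatial}]
By Proposition~\ref{prop:sample} with $\mathcal I=\{\tau\}$, some list of length $m=m(\alpha,\epsilon)$ has best power at least $\beta^*(\tau)-\epsilon/2$.
Put each unit in $U$ independently with probability $1/2$, and obtain $z'^{(k)}$ by setting the treatments in $U$ to zero.
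For a pair $k\ne l$, write $a_i=f_i(z^{(k)})-f_i(z^{(l)})$, and define $a_i'$ likewise.

We claim that $\Pr(a_i'=a_i)\ge1/2$.
An unexposed unit stays unexposed, and an exposed unit stays exposed with probability at least $1/2$.
This settles all cases except that of a unit exposed under both assignments.
In that case, the two events of staying exposed are increasing in the complement of $U$, with probabilities $p_1,p_2\ge1/2$.
Increasing events under a product measure are positively correlated \citep{Harris}.
So their indicators agree with probability at least $p_1p_2+(1-p_1)(1-p_2)\ge1/2$.

Since $a_i'$ does not depend on whether $i\in U$, the event $\{i\in U,\ a_i'=a_i\}$ has probability at least $1/4$.
Two such events are independent if their units are at graph distance greater than two.
For $v\in\{-1,0,1\}$, let $n_v$ count the units with $a_i=v$, and let $n_v'$ count those among them for which the event occurs.
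Then $\E n_v'\ge n_v/4$, and the variance of $n_v'$ is at most $(\Delta+1)^2n_v/4$.
Put $\kappa=(2+\epsilon)^{-2}$.
By Chebyshev's inequality and a union bound over at most $3m^2/2$ counts, some $U$ satisfies
\[
n_v'\ge\frac{n_v}4-m(\Delta+1)\sqrt{n_v}\ge\kappa n_v-\frac{m^2(\Delta+1)^2}{1-4\kappa}
\]
for all pairs and all $v$. For this $U$,
\[
\sigma^2\|x_k'-x_l'\|^2=\min_{|b|\le1}\sum_{i\in U}(a_i'-b)^2
\ge\min_{|b|\le1}\sum_vn_v'(v-b)^2
\ge\kappa\sigma^2\|x_k-x_l\|^2-\frac{5m^2(\Delta+1)^2}{1-4\kappa}.
\]
Choose $\delta_0$ with $5m^2\delta_0^2\le2\epsilon^2\kappa(1-4\kappa)$.
The augmented means $(\tau x_k'/\sqrt\kappa,\ \epsilon e_k)$ are then at least as far apart as the means $\tau x_k$.
By Lemma~\ref{lem:monotone}, their best power is at least $\beta^*(\tau)-\epsilon/2$.
Replacing the added coordinates by independent standard normal noise costs at most $\epsilon/2$.
\end{proof}

\subsection{Lemmas}

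\begin{lem}\label{lem:round}
The rounding \eqref{eq:round} is well defined.
Suppose that $(\mu,M)\in\mathcal M$, that $J(M-\mu\mu^\T)J\preceq\gamma I$ with $\gamma=\theta^3/(64m^2)$, and that $\delta\le\theta^2/(64m^2)$.
Then $\Gcal(s's'^\T)\succeq\frac2\pi\Gcal(M)-2\theta I$ with probability at least $1/2$.
\end{lem}

\begin{proof}
Write $c=\sqrt{2/\pi}$.
We have $\sigma_u>0$, and $(2\Phi(t)-1)/(2\phi(t))$ takes every real value.
So \eqref{eq:threshold} has a solution.
The even function $(2\Phi(t)-1)^2+4\phi(t)^2$ equals $c^2$ at zero.
For $t\ge0$, its derivative is $4\phi(t)\{2\Phi(t)-1-2t\phi(t)\}\ge0$.
Hence $h_u\ge c$, as required.

\emph{Mean.}
The variable $\zeta_u'$ has variance $\sigma_u^2$.
By \eqref{eq:threshold}, $\E s_u'=ca_u$ and $\E s_u'\zeta_u'=c\sigma_u^2$.
The conditional mean of $s_u'$ given $\zeta'$ depends only on $\zeta_u'$.
By joint normality, each coordinate of $s'-c(a+\zeta')$ is therefore orthogonal to the constants and to every coordinate of $\zeta'$.
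It follows that
\[
\E s's'^\T\succeq c^2\,\E(a+\zeta')(a+\zeta')^\T=c^2\{(1-\theta)M+\theta I\}.
\]
Together with \eqref{eq:Gbound}, this gives $\E\,\Gcal(s's'^\T)\succeq c^2\Gcal(M)-\theta I$.

\emph{Variance.}
Since $0\preceq\Omega\preceq\diag(\lambda)$, each entry of $\Gcal(s's'^\T)$ has the form $s'^\T JB_0Js'$, with $B_0$ symmetric and $\|B_0\|\le1$.
The diagonal of $B_0$ contributes a constant.
Delete it to obtain a matrix $B$ with $\|B\|\le2$.
Given $\zeta$, the signs $s_u'$ are independent, and the form is affine in each of them with slope $2(JBJs')_u$.
By the Efron--Stein inequality and \eqref{eq:weights}, its conditional variance is at most $4\max_s\|JBJs\|^2\le16\delta$.

Its conditional mean is $F^\T JBJF$, where
\[
F_u=\E(s_u'\mid\zeta)=\frac c{h_u}\Bigl\{2\Phi\Bigl(\frac{\sqrt{1-\theta}\,\zeta_u+\sigma_ut_u}{\sqrt\theta}\Bigr)-1\Bigr\}.
\]
We have $|F_u|\le1$ and $|\partial F_u/\partial\zeta_u|\le\theta^{-1/2}$.
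So the gradient of the conditional mean with respect to $\zeta$ is $Jv$ for a vector $v$ with $\|v\|\le4\theta^{-1/2}$.
The Gaussian Poincar\'e inequality bounds its variance by $\E\,v^\T J(M-\mu\mu^\T)Jv\le16\gamma/\theta$.

Summing over the $m^2$ entries,
\[
\E\|\Gcal(s's'^\T)-\E\,\Gcal(s's'^\T)\|_F^2\le16m^2(\delta+\gamma/\theta)\le\theta^2/2 .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:radius}
Let $Z\sim P$ and $W\mid Z\sim N(y(Z),I)$.
Suppose that $\sum_zP(z)\psi(z,w)\le\alpha$ for all $w$.
Then, for any center $y_0$ and radius $r\ge0$,
\[
\E\psi(Z,W)\le\Phi(r-c_\alpha)+\Pr(\|y(Z)-y_0\|>r).
\]
\end{lem}

\begin{proof}
Let $\alpha_z$ be the mean of $\psi(z,\cdot)$ under $N(y_0,I)$, so that $\E\alpha_Z\le\alpha$.
If $\|y(z)-y_0\|\le r$, the Neyman--Pearson lemma bounds the power given $z$ by $\Phi(\Phi^{-1}(\alpha_z)+r)$.
This function of $\alpha_z$ is increasing and concave, since its derivative is $\exp\{-r\Phi^{-1}(\alpha_z)-r^2/2\}$.
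Bound the power by one for the remaining $z$, and apply Jensen's inequality.
\end{proof}

The last lemma is proved by Gaussian interpolation, following the method of \citet{Slepian}.

\begin{lem}\label{lem:monotone}
Let $k$ be uniform on $\{1,\dots,m\}$ and $W\mid k\sim N(y_k,I)$.
The best power subject to \eqref{eq:list} does not decrease if the $y_k$ are replaced by points $y_k'$, in any dimension, with $\|y_k'-y_l'\|\ge\|y_k-y_l\|$ for all $k,l$.
\end{lem}

\begin{proof}
Let $G$ be the Gram matrix of the $y_k$.
Taking likelihood ratios with respect to $N(0,I)$ shows that the best power is $\E h(u)/m$.
Here $u$ is normal with means $-G_{kk}/2$ and covariance $G$, and
\[
h(u)=\max\Bigl\{\sum_k\psi_ke^{u_k}:0\le\psi_k\le1,\ \sum_k\psi_k\le\alpha m\Bigr\}
=\int_0^\infty\min\bigl(\alpha m,\#\{k:e^{u_k}>t\}\bigr)\,dt .
\]
The integrand is a concave function of a sum of increasing indicators, so $h$ has nonpositive mixed second differences.
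Also $h(u+t\one)=e^th(u)$.
Convolution with a smooth, compactly supported density preserves both properties and gives derivatives of at most exponential growth.
By approximation, we may thus assume that $h$ is smooth.
Its partial derivatives then satisfy $h_{kl}\le0$ for $k\ne l$ and $\sum_lh_{kl}=h_k$.

Interpolate linearly from $G$ to the Gram matrix $G'$ of the $y_k'$, and put $\dot G=G'-G$.
Gaussian integration by parts shows that the derivative of $\E h(u)$ is
\[
\frac12\sum_{k,l}\dot G_{kl}\,\E h_{kl}-\frac12\sum_k\dot G_{kk}\,\E h_k
=-\frac14\sum_{k\ne l}(\dot G_{kk}+\dot G_{ll}-2\dot G_{kl})\,\E h_{kl}.
\]
Each bracket equals $\|y_k'-y_l'\|^2-\|y_k-y_l\|^2\ge0$, so the derivative is nonnegative.
\end{proof}

\end{document}
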